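\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=blue,citecolor=black]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\cO}{\mathcal O}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}
\allowdisplaybreaks

\title{The Statistical Price of Acceleration in\\ Decentralized Stochastic Strongly Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
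\setlength{\parindent}{0pt}
\setlength{\parskip}{0.5em}
\maketitle

\begin{abstract}
Accelerated decentralized methods match the sample complexity of centralized stochastic optimization up to constant or logarithmic factors. We ask whether these factors can be removed, that is, whether acceleration has to waste data. For $\mu$-strongly convex objectives on $n$ nodes with gradient variance $\sigma^2$, the Cram\'er--Rao cost of mean-square error $\epsilon$ is $N_0=\sigma^2/(\mu^2n\epsilon)$ samples per node. We prove that reaching a small error $\epsilon$ with $(1+\eta)N_0$ samples takes
\[
\widetilde\Theta\!\left(\frac{\min\{\sqrt{\kappa/\eta},\ \kappa\}}{\sqrt{1-\beta}}\right)
\]
communication rounds in the worst case, where $\kappa$ is the condition number and $1-\beta$ is the spectral gap. Acceleration in the spectral gap is therefore statistically free. Acceleration in the condition number is not, and it disappears when the fraction of wasted samples must be below $1/\kappa$. The upper bound is attained by a gossip method on heterogeneous data. The lower bound holds for all randomized algorithms with unrestricted messages, even when all nodes share one objective. It covers the whole range for conditionally unbiased noise, and the range $\eta\gtrsim\kappa^{-1/3}$ for i.i.d.\ noise.
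\end{abstract}

\section{Introduction}

In decentralized stochastic optimization, $n$ workers minimize the average of their objectives using noisy gradients and messages between neighbors. A main reason to connect the workers is statistical: each of them should need $n$ times fewer samples than a single machine. For $\mu$-strongly convex objectives and gradient variance $\sigma^2$, this \emph{linear speedup} has an exact benchmark. Even with free communication, estimating the minimizer to mean-square error $\epsilon$ costs, to leading order,
\begin{equation}\label{eq:N0}
N_0=\frac{\sigma^2}{\mu^2n\epsilon}
\end{equation}
samples per node in the worst case.

The other resource is communication. Its cost depends on the condition number $\kappa=L/\mu$ and on the spectral gap $1-\beta$ of the mixing matrix. With exact gradients, both dependences can be reduced to square roots, and $\sqrt{\kappa/(1-\beta)}\log(1/\epsilon)$ rounds are optimal \cite{scaman}.

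Sun and Yuan \cite{sunyuan} asked whether this simultaneous acceleration survives gradient noise. Their method, MG-ADSGD, obtains both square roots. It uses an extra factor $\log(1/\epsilon)$ in samples, which they describe as the price of acceleration. In centralized optimization, restarts replace such a logarithm by a constant \cite{ghadimilan}. Neither result says whether there must be a price at all. The lower bounds we know that involve communication lose constant factors, so they cannot distinguish a method that wastes most of its data from one that wastes none. This leaves a basic question:
\begin{center}
\emph{Can a network communicate at the accelerated rate and still make full use of its samples?}
\end{center}

We show that it cannot, and we determine the trade-off up to logarithmic factors. With a budget of $(1+\eta)N_0$ samples per node, the number of rounds grows like $\sqrt{\kappa/\eta}$ as $\eta$ decreases, until it reaches the non-accelerated value $\kappa$. The network contributes a factor $1/\sqrt{1-\beta}$ throughout. Equivalently, a method that uses $T$ rounds, with $T$ between the accelerated and non-accelerated rates, needs
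\[
\left(1+\widetilde\Theta\!\left(\frac{\kappa}{(1-\beta)T^2}\right)\right)N_0
\]
samples per node. Table~\ref{tab} lists the bounds.

\begin{table}[ht]
\centering
\caption{Cost of mean-square error $\epsilon$. The notation $\tO$ hides logarithms, including $\log(1/\epsilon)$.}
\label{tab}
\renewcommand{\arraystretch}{1.45}\small
\begin{tabular}{lcc}
\toprule
\textbf{Result} & \textbf{Samples per node} & \textbf{Communication rounds}\\
\midrule
MSDA \cite{scaman} (no noise) & -- & $\tO(\sqrt{\kappa/(1-\beta)})$\\
MG-ADSGD \cite{sunyuan} & $\tO(N_0+\sqrt{\kappa/(1-\beta)})$ & same as samples\\
\midrule
Theorem~\ref{thm:upper}(A) & $(1+\eta)N_0+\tO(\sqrt{\kappa/\eta})$ & $\tO(\sqrt{\kappa/\eta}/\sqrt{1-\beta})$\\
Theorem~\ref{thm:upper}(B) & $N_0+\tO(\kappa)$ & $\tO(\kappa/\sqrt{1-\beta})$\\
Theorem~\ref{thm:upper}(C) & $N_0+\tO(\sqrt{\kappa/(1-\beta)})$ & same as samples\\
\midrule
Lower bound & $\le(1+\eta+1/\kappa)N_0$ & $\Omega(\min\{\sqrt{\kappa/\eta},\kappa\}/\sqrt{1-\beta})$\\
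Lower bound, i.i.d.\ noise & $\le(1+\eta+1/\kappa)N_0$ & $\Omega(\min\{\sqrt{\kappa/\eta},\kappa^{2/3}\}/\sqrt{1-\beta})$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Contributions.}
\begin{itemize}
\item We prove that limited communication forces the error strictly above the Cram\'er--Rao value. The proof uses a chain of hidden directions that is as hard as Gaussian mean estimation, including the leading constant, but on which parallel sampling is wasteful. To our knowledge the conclusion is new even for a parameter server.
\item We give a matching gossip method, \emph{Calibrated Multi-Gossip SGD} (CMG-SGD). It reaches any point of the trade-off by a choice of schedule. With the batch size tied to the gossip depth, as in \cite{sunyuan}, its noise term is exactly $N_0$.
\end{itemize}

\paragraph{Notation.} Capital letters $X,Y,Z,G\in\R^{n\times d}$ stack local vectors as rows, and $\bar x,\bar y,\bar z$ are row averages. We write $\Pi=I-\frac1n\mathbf1\mathbf1^\top$ and $\rms V^2=\frac1n\E\|V\|_F^2$.

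\section{Related Work}

\textbf{Decentralized stochastic optimization.} Linear speedup of decentralized SGD was established in \cite{lian}. Its transient time is studied in \cite{pu,yuanhet}, and its stationary bias and variance in \cite{versini}. Optimal deterministic methods appear in \cite{scaman,kovalev}, and accelerated stochastic methods in \cite{fallah,sunyuan,kluger}. The guarantees of the accelerated stochastic methods match the statistical rate at best up to constant or logarithmic factors.

\textbf{Efficiency and acceleration.} Averaged SGD is asymptotically efficient \cite{pj}. Non-asymptotic guarantees with a sharp leading constant are known for non-accelerated sequential methods \cite{frostig,rootsgd}. Acceleration is known to amplify errors for inexact oracles \cite{dgn} and for momentum methods with fixed parameters \cite{mrj}. Our lower bound concerns unbiased noise and arbitrary algorithms.

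\textbf{Lower bounds.} The closest work is by Woodworth, Bullins, Shamir and Srebro \cite{wbss}. They determine the convex minimax rate under intermittent communication up to logarithms, and derive a strongly convex corollary. Tyurin and Richt\'arik \cite{tyurin} treat nonconvex problems on general networks. Both use the randomly masked gradients of \cite{arjevani}, and neither tracks the constant in the statistical term.

\textbf{Techniques we borrow.} We use the same random masking. Our smoothed chain cancels the gradient of the strongly convex part in unexplored directions, in the spirit of Drori and Taylor's exact deterministic bound \cite{drori}. Random rotations are from \cite{ws}, and a norm term that neutralizes distant queries is related to the wall function of \cite{bubeck}. Our algorithm uses the recursion of \cite{ghadimilan,sunyuan}, growing batches \cite{fs}, and the treatment of disagreement in \cite{jakovetic}. Potentials built on $f-\frac\mu2\|\cdot-x^\star\|^2$ appear in \cite{item}.

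\section{Problem Setup}

We minimize $f=\frac1n\sum_{i=1}^nf_i$ over $\R^d$, where node $i$ has a stochastic gradient oracle for $f_i$. The minimizer is $x^\star$ and $f^\star=f(x^\star)$.

\begin{assumption}[Objectives]\label{as:f}
Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Moreover $\|x^\star\|^2\le\Delta_x$ and $\frac1n\sum_i\|\nabla f_i(x^\star)\|^2\le\zeta^2$.
\end{assumption}

\begin{assumption}[Oracle]\label{as:o}
Order the oracle calls by round, then by node, then locally. Given the algorithm's random seed and all earlier calls, the reply to a query $x$ at node $i$ has mean $\nabla f_i(x)$ and variance at most $\sigma^2$, where $\sigma>0$.
\end{assumption}

We call the oracle \emph{i.i.d.} if each reply is a fixed function of the query and a fresh independent sample. As in \cite{wbss}, replies need not be gradients of convex sample losses.

\begin{assumption}[Network]\label{as:w}
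The matrix $W$ is symmetric and doubly stochastic, its off-diagonal entries are supported on the communication graph, and $\|W-\frac1n\mathbf1\mathbf1^\top\|\le\beta<1$.
\end{assumption}

An \emph{algorithm with $T$ rounds and $N$ samples} proceeds as follows. In each round, every node makes any number of adaptive oracle calls and then sends arbitrary messages to its neighbors. No node makes more than $N$ calls in total. The nodes know the graph and the parameters, and may share randomness. At the end node $i$ outputs $\hat x_i$. The \emph{risk} is
\[
\mathcal R=\frac1n\sum_{i=1}^n\E\|\hat x_i-x^\star\|^2 .
\]

To see where \eqref{eq:N0} comes from, take $f_i(x)=\frac\mu2\|x-x^\star\|^2$ with isotropic Gaussian noise. This is the estimation of a Gaussian mean from $nN$ observations. As $d\to\infty$, its minimax risk tends to $(\Delta_x^{-1}+\mu^2nN/\sigma^2)^{-1}$ \cite{pinsker}. Hence $\mathcal R\le\epsilon$ requires $N\ge(1-\epsilon/\Delta_x)N_0$, however large $T$ is.

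\section{CMG-SGD Algorithm}

We first recall the averaging routine and then give the method and its schedules.

\subsection{Fast Gossip Averaging}

Let $C_R$ be the Chebyshev polynomial of degree $R$, and put $\mathrm{FGA}_R(V)=C_R(W/\beta)V/C_R(1/\beta)$. The three-term recurrence computes it in $R$ rounds, with one vector per message. It preserves the row average. Since $|C_R|\le1$ on $[-1,1]$ and $C_R(1/\beta)\ge\frac12(1+\sqrt{1-\beta})^R$,
\begin{equation}\label{eq:fga}
\|\Pi\,\mathrm{FGA}_R(V)\|_F\le2^{1-R\sqrt{1-\beta}}\,\|\Pi V\|_F .
\end{equation}
If $\beta=0$, one multiplication by $W$ averages exactly and we take $R=1$.

\subsection{Calibrated Multi-Gossip SGD}

The method is specified by numbers $0<S_0<\dots<S_K=1$ and batch sizes $b_k$. Put
\[
a_k=S_k-S_{k-1},\qquad \alpha_k=a_k/S_k .
\]
Roughly, $a_k$ is the weight of batch $k$ in the final estimate. An efficient estimator weights all samples equally, so we keep $b_k$ nearly proportional to $a_k$. A run uses one of two modes:
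\begin{align*}
\text{momentum:}&\quad \theta_k=1-(1-\alpha_k)^2,\quad s_k=\frac{\theta_k}{2-\theta_k},&&\text{with }\alpha_k\le\bar\alpha:=\frac1{3\sqrt\kappa};\\
\text{plain:}&\quad \theta_k=1,\quad s_k=\alpha_k,&&\text{with }\alpha_k\le\frac1{2\kappa}.
\end{align*}

\begin{algorithm}[ht]
\caption{Calibrated Multi-Gossip SGD (CMG-SGD)}\label{alg}
\begin{algorithmic}[1]
\State $X_0=Z_0=0$
\For{$k=1,\dots,K$}
\State $Y_k\gets(1-\theta_k)X_{k-1}+\theta_kZ_{k-1}$
\State Each node averages $b_k$ oracle replies at its row of $Y_k$, which gives $G_k$
\State $Z_k\gets\mathrm{FGA}_R\big((1-s_k)Z_{k-1}+s_k(Y_k-G_k/\mu)\big)$
\State $X_k\gets(1-\theta_k)X_{k-1}+\theta_kZ_k$
\EndFor
\State Each node outputs its row of $Z_K$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} differs from MG-ADSGD in the relation between $\theta_k$ and $s_k$, in its schedule, and in returning $Z$ instead of $X$. It also needs only one gossip call per iteration.

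A schedule is generated backwards. Start from $S_K=1$, set $S_{k-1}=(1-\alpha_k)S_k$, and stop at the first value not exceeding $\epsilon/(2\kappa\Delta_x)$. That value is $S_0$, and the number of steps is $K$. We use three schedules.
\begin{itemize}
\item[(A)] Momentum mode, for $\eta\in[1/\kappa,1]$: $\ \alpha_k=\min\{\bar\alpha,\frac1{10}\sqrt{\eta/\kappa}\,S_k^{-1/3}\}$ and $b_k=\lceil(1+\eta)N_0a_k\rceil$.
\item[(B)] Plain mode: $\ \alpha_k=1/(2\kappa)$ and $b_k=\lceil N_0a_k\rceil$.
\item[(C)] Momentum mode with $b_k=R$: $\ \alpha_k=\min\{\bar\alpha,R/(N_1S_k)\}$, where $N_1=N_0+8R\sqrt\kappa+4R\log(e+N_0)$.
\end{itemize}
Let $\cL_0=\log(2\kappa\Delta_x/\epsilon)$ and $\bar K=3N_0+40\kappa(1+\cL_0)$. In all cases the gossip depth is
\begin{equation}\label{eq:R}
R=\left\lceil\frac{\log_2(2A/\delta)}{\sqrt{1-\beta}}\right\rceil,\qquad
A=4\kappa^{3/2}\Big(\sqrt{\Delta_x}+\frac{\sigma+\zeta}\mu\Big),\qquad
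\delta^2=\frac{\epsilon^2}{16\kappa^2\Delta_x\bar K}.
\end{equation}
Thus $R=\cO(\cL_1/\sqrt{1-\beta})$ with $\cL_1=\log\big(2\kappa(\Delta_x+(\sigma^2+\zeta^2)/\mu^2)/\epsilon\big)$. From now on $\tO$ hides powers of $\cL_1$.

\section{Convergence Analysis}

This section states the guarantee for CMG-SGD, the lower bound, and the trade-off that they determine. The proofs are in the appendix.

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumptions~\ref{as:f}--\ref{as:w} hold and let $0<\epsilon\le\Delta_x$. Under each schedule, Algorithm~\ref{alg} has risk at most $\epsilon$. It uses $T=KR$ rounds and $N$ samples, where
\begin{align*}
\text{(A)}\quad&N\le(1+\eta)N_0+K,\qquad K\le30\sqrt{\kappa/\eta}+3\sqrt\kappa\,\cL_0+1;\\
\text{(B)}\quad&N\le N_0+K,\qquad K\le2\kappa\cL_0+1;\\
\text{(C)}\quad&N=T\le N_0+\tO\big(\sqrt{\kappa/(1-\beta)}\big).
\end{align*}
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
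Let $256/\kappa\le\eta\le1/100$, and let $N,\ell\ge1$ be integers. Suppose that every ball of radius $2(\ell-1)$ in the communication graph contains at most a fraction $\eta^6/\kappa^2$ of the nodes. For all sufficiently large $d$, and every algorithm with $N$ samples and
\[
T\le\frac\ell{200}\sqrt{\frac\kappa\eta}
\]
rounds, there is an instance satisfying Assumptions~\ref{as:f} and~\ref{as:o} on which
\[
\mathcal R>(1+\eta)\frac{\sigma^2}{\mu^2nN}.
\]
The instance has $f_1=\dots=f_n$ and $\|x^\star\|^2\le2\sigma^2/(\eta\mu^2nN)$. If $\eta^3\ge4/\kappa$, its oracle is i.i.d.
\end{theorem}

\begin{corollary}[The price of acceleration]\label{cor}
Let $\kappa$ exceed a universal constant. Let $\beta\in[0,1)$, $0\le\eta\le1/200$, $\Delta_x\ge\kappa\epsilon$ and $N_0\ge40\kappa^2\cL_0$. Give each node $(1+\eta+1/\kappa)N_0$ samples, and put
\[
\mathcal T=\frac{\min\{\sqrt{\kappa/\eta},\ \kappa\}}{\sqrt{1-\beta}} .
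\]
On every network satisfying Assumption~\ref{as:w}, risk $\epsilon$ is achievable in $\tO(\mathcal T)$ rounds. On some such network, of size polynomial in $\kappa$ and $1/(1-\beta)$, every algorithm needs $\Omega(\mathcal T)$ rounds. For i.i.d.\ oracles, the lower bound holds with $\kappa^{2/3}$ as the second argument of the minimum.
\end{corollary}

\begin{remark}[Parameter server]
For $\beta=0$ we have $R=1$, and Theorem~\ref{thm:lower} applies with $\ell=1$ once $n\ge\kappa^2/\eta^6$. Under the assumptions of the corollary, the number of synchronizations is then $\Theta(\sqrt{\kappa/\eta})$ for $1/\kappa\le\eta\le\cL_0^{-2}$, with no logarithmic gap.
\end{remark}

\begin{remark}[Where the price comes from]
In the hard instance, the minimizer is found one direction at a time. Each direction holds a fraction $\tau$ of the remaining squared error and is revealed by a rare sample. Until the news spreads, other nodes keep spending samples on it. With $K=T/\ell$ opportunities to coordinate, this wastes a fraction of order $1/(\tau K)$ of the data. Making the chain smooth helps the algorithm by a fraction of order $1/(\kappa\tau^2)$. At $\tau\asymp K/\kappa$ the net loss is of order $\kappa/K^2$. The construction needs $\tau<1$, which is why the price ends at $K\asymp\kappa$.
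\end{remark}

\begin{remark}[Size of the network]
Some condition on $n$ is necessary in Theorem~\ref{thm:lower}. When all objectives coincide, a token can tour the graph in $\cO(n)$ rounds and run schedule (B) on each node's samples in turn. We have not optimized the fraction $\eta^6/\kappa^2$.
\end{remark}

\begin{remark}[Function values]\label{rem:f}
Under schedules (A) and (C), $\E f(\bar x_K)-f^\star\le3\mu\epsilon$. So the factor $\log(1/\epsilon)$ in the noise term of \cite{sunyuan} is also removed for their error criterion.
\end{remark}

\section{Conclusion}

The two accelerations in decentralized optimization behave differently under noise. Faster gossip costs no data. Faster optimization costs a fraction $\widetilde\Theta(\kappa/((1-\beta)T^2))$ of the data, and a method that avoids this cost needs $\widetilde\Theta(\kappa/\sqrt{1-\beta})$ rounds. Our sharp statements concern mean-square error, high dimension and large networks. One polynomial gap remains. For i.i.d.\ oracles and $\eta\ll\kappa^{-1/3}$, our lower bound stops at $\kappa^{2/3}/\sqrt{1-\beta}$. This rules out the accelerated rate, but we do not know whether it can be raised to match the upper bound.

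\appendix
\section{Appendix}

\subsection{Proof of the upper bound}

Dividing the objectives, $\sigma$ and $\zeta$ by $\mu$, we assume $\mu=1$. Define
\[
h_i(x)=f_i(x)-f^\star-\tfrac12\|x-x^\star\|^2,\qquad h=\frac1n\sum_ih_i .
\]
Each $h_i$ is convex and $(\kappa-1)$-smooth, and $h\ge0=h(x^\star)$. Let
\[
V_k=\E\|\bar z_k-x^\star\|^2+\E h(\bar x_k)\ \ \text{(momentum mode)},\qquad
V_k=\E\|\bar z_k-x^\star\|^2\ \ \text{(plain mode)}.
\]
In both modes $V_0\le\kappa\Delta_x$. Put $p_k=2\alpha_k+3\kappa\alpha_k^2$ in momentum mode and $p_k=0$ in plain mode. Then $p_k\le1$.

\begin{lemma}[\sc Descent lemma]\label{lem:descent}
For every $k\ge1$,
\[
V_k\le(1-\alpha_k)^2V_{k-1}+(1+p_k)\frac{\alpha_k^2\sigma^2}{nb_k}+\kappa\rms{\Pi Y_k}^2 .
\]
\end{lemma}

\begin{proof}
Condition on the first $k-1$ iterations, write $\E_k$ for the conditional expectation, and drop the index from $\alpha,\theta,s$. Let $y_i$ be the rows of $Y_k$, and set
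\[
g=\frac1n\sum_i\nabla h_i(y_i),\qquad
\underline h(x)=\frac1n\sum_i\big[h_i(y_i)+\ip{\nabla h_i(y_i)}{x-y_i}\big],\qquad
Q=\frac1n\|\Pi Y_k\|_F^2 .
\]
The function $\underline h$ is affine with gradient $g$. Convexity and smoothness give
\begin{equation}\label{eq:model}
\underline h(x)\le h(x)\le\underline h(x)+\frac\kappa2\|x-\bar y_k\|^2+\frac\kappa2Q .
\end{equation}
In particular $\underline h(x^\star)\le0$, so $\underline h(x)\le\ip g{x-x^\star}$ for all $x$.

The row average of $G_k$ is $g+\bar y_k-x^\star+\xi$. By Assumption~\ref{as:o}, $\E_k\xi=0$ and $v:=\E_k\|\xi\|^2\le\sigma^2/(nb_k)$. Put $e=\bar z_{k-1}-x^\star$ and $\hat e=(1-s)e-sg$. Since gossip preserves averages,
\begin{equation}\label{eq:z}
\bar z_k-x^\star=\hat e-s\xi,\qquad \E_k\|\bar z_k-x^\star\|^2=\|\hat e\|^2+s^2v .
\end{equation}

\emph{Momentum mode.} We have $\bar x_k=(1-\theta)\bar x_{k-1}+\theta\bar z_k$ and $\bar x_k-\bar y_k=\theta(\bar z_k-\bar z_{k-1})$. By \eqref{eq:model},
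\[
\E_kh(\bar x_k)\le(1-\theta)h(\bar x_{k-1})+\theta\ip g{\hat e}+\frac{\kappa\theta^2}2\big(\|\hat e-e\|^2+s^2v\big)+\frac\kappa2Q .
\]
The choice $s=\theta/(2-\theta)$ gives $\theta g=-\theta\hat e-2(1-\theta)(\hat e-e)$. Hence
\[
\theta\ip g{\hat e}=-\|\hat e\|^2+(1-\theta)\|e\|^2-(1-\theta)\|\hat e-e\|^2 .
\]
Since $\theta\le2\alpha$ and $\alpha\le\bar\alpha$, we have $\kappa\theta^2/2\le2/9\le1-\theta$, so the terms in $\|\hat e-e\|^2$ can be dropped. Adding \eqref{eq:z},
\[
\E_k\big[\|\bar z_k-x^\star\|^2+h(\bar x_k)\big]\le(1-\theta)\big(\|e\|^2+h(\bar x_{k-1})\big)+s^2\Big(1+\frac{\kappa\theta^2}2\Big)v+\frac\kappa2Q .
\]
Here $1-\theta=(1-\alpha)^2$. With $q=1-\alpha$ we have $s=\alpha\frac{1+q}{1+q^2}\le\alpha(1+\alpha/2)$. Finally, $(1+\alpha/2)^2(1+2\kappa\alpha^2)\le1+p_k$ for $\alpha\le1/3$.

\emph{Plain mode.} Now $\bar y_k=\bar z_{k-1}$. Applying \eqref{eq:model} at $\bar y_k-g/\kappa$ and using $h\ge0$ gives $\ip ge\ge\|g\|^2/(2\kappa)-\kappa Q/2$. Therefore
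\[
\|\hat e\|^2\le(1-s)^2\|e\|^2-s\Big(\frac{1-s}\kappa-s\Big)\|g\|^2+\kappa Q\le(1-s)^2\|e\|^2+\kappa Q .
\]
Combine this with \eqref{eq:z}.
\end{proof}

Every schedule has $\alpha_k\le1/2$, so its stopping rule and \eqref{eq:R} give
\begin{equation}\label{eq:S0}
\frac\epsilon{4\kappa\Delta_x}\le S_0\le\frac\epsilon{2\kappa\Delta_x}\le\frac12,\qquad \bar K\kappa\delta^2\le\frac{S_0\epsilon}4 .
\end{equation}

\begin{lemma}[\sc Consensus lemma]\label{lem:cons}
If $K\le\bar K$, then $\rms{\Pi Z_k}\le\delta$ and $\rms{\Pi Y_k}\le\delta$ for all $k\le K$.
\end{lemma}

\begin{proof}
Suppose that $\rms{\Pi Z_j}\le\delta$ for $j<k$. Each $Y_j$ is a convex combination of $Z_0,\dots,Z_{j-1}$, so $\rms{\Pi Y_j}\le\delta$ for $j\le k$. Lemma~\ref{lem:descent} then gives $V_j\le(1-\alpha_j)V_{j-1}+2\alpha_j\sigma^2+\kappa\delta^2$. By \eqref{eq:S0}, $V_j\le\bar V:=2\kappa\Delta_x+2\sigma^2$ for $j<k$. It follows that
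\[
\rms{Y_k-\mathbf1x^{\star\top}}\le\delta+\sqrt{\bar V},\qquad
\rms{G_k}\le\sigma+\zeta+\kappa\big(\delta+\sqrt{\bar V}\big).
\]
The input to the $k$-th gossip call thus has disagreement at most $\delta+\rms{G_k}\le A$, where we used $\delta\le\sqrt{\Delta_x}$. By \eqref{eq:fga} and \eqref{eq:R}, $\rms{\Pi Z_k}\le\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{A sufficient condition.} Suppose that $K\le\bar K$ and that some $N_1\ge N_0$ satisfies
\begin{equation}\label{eq:crit}
b_k\ge N_1a_k\ \text{ for all }k,\qquad \sum_kp_ka_k\le\frac{N_1-N_0}{2N_0}.
\end{equation}
Multiply Lemma~\ref{lem:descent} by $S_k^2$ and sum. Using $\sigma^2/n=\epsilon N_0$, Lemma~\ref{lem:cons} and \eqref{eq:S0},
\begin{equation}\label{eq:unroll}
S_k^2V_k\le S_0^2\kappa\Delta_x+k\kappa\delta^2+\epsilon N_0\sum_{j\le k}(1+p_j)\frac{a_j^2}{b_j}
\le\frac34S_0\epsilon+\epsilon\frac{N_0}{N_1}\sum_{j\le k}(1+p_j)a_j .
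\end{equation}
Since $\sum_ja_j=1-S_0\ge1/2$, condition \eqref{eq:crit} bounds the last term by $(1-S_0)\epsilon$. Hence $\mathcal R\le V_K+\delta^2\le\epsilon$.

It remains to check \eqref{eq:crit} and count the steps. In schedules (A) and (C), at most $3\sqrt\kappa\cL_0+1$ steps have $\alpha_k=\bar\alpha$. In both, $\alpha_k=\alpha(S_k)$ for a nonincreasing function $\alpha$, so
\[
\sum_kp_ka_k\le I:=\int_0^1\big(2\alpha(u)+3\kappa\alpha(u)^2\big)\,du .
\]

\emph{Schedule (A).} Take $N_1=(1+\eta)N_0$ and put $\alpha_0=\frac1{10}\sqrt{\eta/\kappa}$, so that $\alpha_0\le\eta/10$. Then $I\le3\alpha_0+9\kappa\alpha_0^2\le\eta/2$. A step with $\alpha_k<\bar\alpha$ has $S_k^{1/3}-S_{k-1}^{1/3}\ge\alpha_0/3$, so there are at most $3/\alpha_0$ such steps. Also $\sum_kb_k\le N_1+K$.

\emph{Schedule (B).} Take $N_1=N_0$. Here $p_k=0$, $K\le2\kappa\cL_0+1$ and $\sum_kb_k\le N_0+K$.

\emph{Schedule (C).} Put $a=R/N_1$. Then $a_k\le a$, which is the first part of \eqref{eq:crit}. Integration gives
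\[
I\le2a(1+\log N_1)+6\kappa\bar\alpha a\le\frac{R(4\sqrt\kappa+2\log N_1)}{N_1}\le\frac{N_1-N_0}{2N_0},
\]
because $(\log N_1)/N_1\le\log(e+N_0)/N_0$. At most $N_1/R$ steps have $a_k=a$. Thus $KR\le N_1+R(3\sqrt\kappa\cL_0+1)$.

In all three cases the count gives $K\le\bar K$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:f}]
By \eqref{eq:unroll}, $V_k\le2\epsilon/S_k$. In momentum mode, $\bar x_K=S_0^2\bar z_0+\sum_k(S_k^2-S_{k-1}^2)\bar z_k$. Since $S_k^2-S_{k-1}^2\le2a_kS_k$, convexity gives $\E\|\bar x_K-x^\star\|^2\le4\epsilon$. Together with $\E h(\bar x_K)\le V_K\le\epsilon$, this yields $\E f(\bar x_K)-f^\star\le3\epsilon$.
\end{proof}

\subsection{Proof of the lower bound}

Symbols introduced in this subsection are local to it. By rescaling $f$ and $x$, we assume $\mu=\sigma=1$. Set
\[
M=nN,\qquad J=M+1,\qquad \tau=\frac2{\sqrt{\kappa\eta}}\le\frac18,\qquad m_0=\frac1{\eta M},\qquad m_*=\frac1{2M},\qquad \nu=\frac{\eta^6}{\kappa^2}.
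\]
The instance consists of $w$ chains. We take $w=1$ if $\eta^3\ge4/\kappa$, in which case $\tau\le\eta$. Otherwise we take $w=\lceil\eta^{-2}\rceil$.

\paragraph{One chain.} For $1\le j\le J+1$ let $r_j=(m_0/w)(1-\tau)^{j-1}$. Define
\[
c_j=\sqrt{\tau r_j},\quad\gamma_j=(1+\eta)c_j/\tau\quad(j\le J),\qquad c_{J+1}=\gamma_{J+1}=\sqrt{r_{J+1}} .
\]
Then
\begin{equation}\label{eq:cg}
\sum_{k\ge j}c_k^2=r_j,\qquad c_j\le\gamma_j\le\gamma_1,\qquad\gamma_j^2\le(1+\eta)^2r_j/\tau .
\end{equation}
In $\R^{J+1}$, let $c=(c_j)_j$ and $v_j=\sum_{k<j}c_ke_k+\gamma_je_j$, so that $v_{J+1}=c$. Let $\mathcal C$ be the convex hull of the $v_j$, and define
\[
\phi(y)=\max_{g\in\mathcal C}\Big\{\ip g{c-y}-\frac1\kappa\|g-c\|^2\Big\}.
\]
The maximizer $g(y)=-\nabla\phi(y)$ is the projection of $c+\frac\kappa2(c-y)$ onto $\mathcal C$. It is therefore $\frac\kappa2$-Lipschitz, $g(c)=c$, and $0\le g_j(y)\le\gamma_j$. The $v_j$ are linearly independent, so there is a vector $a$ with $\ip a{v_j}=2\gamma_1(J+1-j)$ for all $j$.

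\begin{lemma}[\sc Chain lemma]\label{lem:chain}
If $t>0$ and $|y_k|<t$ for all $k\ge j$, then $g_k(y-ta)=0$ for all $k>j$.
\end{lemma}

\begin{proof}
Let $g=g(y-ta)$. By optimality, $g$ is a convex combination of those $v_k$ that maximize
\[
D_k=\ip{v_k}{c-y+ta+\tfrac2\kappa(c-g)}.
\]
It suffices to show that $D_k>D_{k+1}$ for $j\le k\le J$. Put $\Delta=v_k-v_{k+1}=(\gamma_k-c_k)e_k-\gamma_{k+1}e_{k+1}$. We have $\gamma_kc_k=(1+\eta)r_k$ and $\gamma_{k+1}c_{k+1}\le(1+\eta)(1-\tau)r_k$. Hence
\begin{align*}
\ip\Delta c&\ge(1+\eta)r_k-\tau r_k-(1+\eta)(1-\tau)r_k=\eta\tau r_k,\\
\ip\Delta{c-g}&\ge-(\gamma_k-c_k)^2-\gamma_{k+1}c_{k+1}\ge-\gamma_k^2,\\
\ip\Delta{ta-y}&\ge2\gamma_1t-2\gamma_1\max\{|y_k|,|y_{k+1}|\}>0 .
\end{align*}
Since $\kappa\eta\tau^2=4$, we have $\frac2\kappa\gamma_k^2=\frac12(1+\eta)^2\eta\tau r_k\le\eta\tau r_k$. So $D_k>D_{k+1}$.
\end{proof}

\paragraph{The objective.} Let $u_{lj}$, for $l\le w$ and $j\le J+1$, be a uniformly random orthonormal system in $\R^d$. Let $U_l$ have columns $u_{l1},\dots,u_{l,J+1}$, and let $U$ collect all $d_0=w(J+1)$ columns. For small $\omega>0$ and $\psi(x)=\sqrt{1+\|x\|^2}$, every node has the objective
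\[
f(x)=\frac12\|x\|^2+\sum_{l=1}^w\phi\big(U_l^\top x-\omega\psi(x)a\big).
\]
Since $\ip ag\ge0$ on $\mathcal C$, each summand is a maximum of convex functions of $x$. So $f$ is $1$-strongly convex. With $g^l=g(U_l^\top x-\omega\psi(x)a)$,
\begin{equation}\label{eq:grad}
\nabla f(x)=\Big(1+\frac\omega{\psi(x)}\sum_l\ip a{g^l}\Big)x-\sum_{l,j}g^l_j\,u_{lj}.
\end{equation}
Below, the constants in $\cO(\omega)$ do not depend on $d$ or $U$. The $g^l$ are bounded, and $x/\psi(x)$ is bounded and $1$-Lipschitz. So $\nabla f$ is $(1+\kappa/2+\cO(\omega))$-Lipschitz, and $f$ is $\kappa$-smooth for small $\omega$. The point $x^\circ=\sum_lU_lc$ satisfies $\|x^\circ\|^2=m_0$ and $\|\nabla f(x^\circ)\|=\cO(\omega)$. Hence $\|x^\star-x^\circ\|=\cO(\omega)$, and $\|x^\star\|^2\le2m_0$ for small $\omega$.

\paragraph{Phases, marks and levels.} Split the rounds into $K=\lceil T/\ell\rceil$ consecutive \emph{phases} of at most $\ell$ rounds. The hypotheses give $\sqrt{\kappa/\eta}\ge1600$, so
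\begin{equation}\label{eq:K}
K\le\tfrac1{100}\sqrt{\kappa/\eta}=\tau\kappa/200 .
\end{equation}
Consider a call $o$ at node $i$ in round $t$. Its \emph{past} $\mathcal P(o)$ consists of all calls in earlier phases, all earlier calls at $i$, and all calls at nodes $i'\ne i$ in rounds $t'\le t-\mathrm{dist}(i,i')$. The relation is transitive. The seed and the replies in $\mathcal P(o)$ determine whether $o$ is made and what its query is.

For each phase, give each node a fresh stack of $N$ vectors of $w$ independent standard exponential variables. A call $o$ takes the next vector $(E_l(o))_l$ from its node's stack. Its \emph{mark} and \emph{level} in chain $l$ are
\[
\chi_l(o)=\mathbf1\{E_l(o)\le\lambda\},\qquad
j_l(o)=\max\Big\{1,\ \max_{o'\in\mathcal P(o)}\big(j_l(o')+\chi_l(o')\big)\Big\}\le J .
\]
The rate $\lambda$ is fixed at the start of the phase. Let $j_l$ be given by the same formula, with the maximum taken over all calls of earlier phases. Define the \emph{hidden mass} $m$ and the rate by
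\[
m=\sum_lr_{j_l},\qquad\lambda=(1+\eta)^2\max\{m,m_*\}/\tau .
\]
Initially $m=m_0$. Let $m_K$ be the hidden mass after the last phase.

\paragraph{The oracle.} Suppose first that $w>1$. The reply to $o$ is \eqref{eq:grad} with the coefficient $g^l_{j_l(o)}$ in the last sum multiplied by $\chi_l(o)/(1-e^{-\lambda})$, for each $l$. It is conditionally unbiased. By \eqref{eq:cg} and $j_l(o)\ge j_l$, its variance is at most
\[
\sum_l\frac{\gamma_{j_l(o)}^2}{e^\lambda-1}\le\frac{(1+\eta)^2m}{\tau\lambda}\le1 .
\]

For $w=1$ the oracle reads the level from the query. Let $\hat\jmath(x)$ be the least $j\ge1$ such that $|\ip{u_{1k}}x|\le\omega\|x\|$ for all $k\ge j$. If $\hat\jmath=J+2$, the reply is $\nabla f(x)$. Otherwise put $\hat\lambda=(1+\eta)^2r_{\hat\jmath}/\tau$, and multiply the coefficient of $u_{1\hat\jmath}$ by $\mathbf1\{E_1(o)\le\hat\lambda\}/(1-e^{-\hat\lambda})$. This oracle is i.i.d.\ and unbiased, with variance at most $1$. In this case marks and levels are used only in the analysis.

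We regard the average output $\hat x$ as the query of one last call, whose past contains all calls. Note that $\mathcal R\ge\E\|\hat x-x^\star\|^2$.

\begin{lemma}[\sc Hiding lemma]\label{lem:hide}
Fix $\omega$. With probability tending to $1$ as $d\to\infty$, uniformly over algorithms, the query $x$ of every call $o$ satisfies $|\ip{u_{lj}}x|\le\omega\|x\|$ for all $l$ and all $j\ge j_l(o)$.
\end{lemma}

\begin{proof}
Say that a reply \emph{exposes} a column if that column has a nonzero coefficient in the last sum of \eqref{eq:grad}, after masking. Fix a column $u$, a node $i$ and a round $t$. Condition on the seed, the stacks and the other columns. Then $u$ is uniform on the unit sphere of a subspace of dimension $d-d_0+1$.

Simulate the calls of $i$ in round $t$, preceded by their pasts, and stop just before the first reply that exposes $u$. All coefficients in a reply depend on $U$ only through $U^\top x$. So the simulation uses $u$ only through at most $M+1$ adaptively chosen inner products. Project these queries onto the subspace and orthonormalize them. By rotational invariance, the inner products of $u$ with the resulting vectors have the law of its first coordinates. Their squares have expected sum at most $(M+1)/(d-d_0)$. By Markov's inequality, all simulated queries satisfy $|\ip ux|\le\omega\|x\|$, except with probability $(M+1)/(\omega^2(d-d_0))$.

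The same argument applies to the output. Take a union bound over the $d_0(nT+1)$ cases. We obtain an event on which $|\ip ux|\le\omega\|x\|$ whenever $u$ is not exposed in the past of the call with query $x$.

On this event, we show by induction that a call $o$ exposes $u_{lj}$ only if $j<j_l(o)+\chi_l(o)$. If this holds throughout $\mathcal P(o)$, then no $u_{lj}$ with $j\ge j_l(o)$ is exposed there. This gives the inequality of the lemma for $o$. By Lemma~\ref{lem:chain} with $t=\omega\psi(x)$, we have $g^l_j=0$ for $j>j_l(o)$. If $w>1$, the coefficient of index $j_l(o)$ is masked unless $\chi_l(o)=1$. If $w=1$, then $\hat\jmath\le j_1(o)$ and all coefficients beyond $\hat\jmath$ vanish. Exposing index $j_1(o)$ then requires $\hat\jmath=j_1(o)$ and $E_1(o)\le\hat\lambda\le\lambda$, so again $\chi_1(o)=1$.
\end{proof}

It remains to show that the hidden mass cannot fall too fast. We track the precision $1/m$, continued linearly below $m_*$:
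\[
\Phi(m)=\begin{cases}1/m,&m\ge m_*,\\ 2/m_*-m/m_*^2,&m<m_*.\end{cases}
\]
This function is convex, decreasing and $m_*^{-2}$-Lipschitz, and $\Phi(m)\le1/m$ for $m>0$. With $\lambda_*=m_*/\tau$, let
\[
\Gamma(b)=\Big(1+\frac87\eta\Big)b-\frac57\cdot\frac{\lambda_*b^2}{2+\lambda_*b}.
\]
It is concave and increasing on $[0,\infty)$. The next lemma says that a sample adds about one unit of precision, minus a loss that grows with the number of samples in its phase.

\begin{lemma}[\sc Waste lemma]\label{lem:waste}
Condition on $U$, the seed and all earlier phases. Let $B$ be the number of calls in the current phase, and let $m$ and $m^+$ be the hidden mass at its start and end. Then
\[
\E\Phi(m^+)-\Phi(m)\le(1+\eta)^2\,\Gamma(\E B)+\frac{13\eta M}{\tau\kappa}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: reduction to a fixed batch.} The number of calls at a node is at most $N$, and it depends only on stacks within distance $\ell-1$. Counts at nodes more than $2(\ell-1)$ apart are thus independent. Hence $\mathrm{Var}(B)\le\nu M^2$. Put $b=\lfloor\E B\rfloor$. Since $\nu\ge1/n$, we have $\sqrt\nu M\ge1$, and so $\E(B-b)_+\le2\sqrt\nu M$.

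List the calls of the phase in the order of Assumption~\ref{as:o}. Whether there is a next call, and at which node, is determined by the stack entries already used. So the mark vectors of successive calls are i.i.d. Continue the list with fresh marks after position $B$. Let $H_l$ indicate a mark for chain $l$ among the first $b$ positions. The $H_l$ are independent Bernoulli variables with mean $q=1-e^{-\lambda b}$.

Let $F_l$ be the event that one of the following happens in chain $l$:
\begin{itemize}
\item a call in a position in $(b,B]$ is marked;
\item two distinct stack entries, at nodes at distance at most $\ell-1$, are both at most $\lambda$.
\end{itemize}
Put $\rho=\lambda M\sqrt\nu$. The first has probability at most $\lambda\E(B-b)_+\le2\rho$. The second has probability at most $\nu M^2\lambda^2=\rho^2$. Thus $\mathbb P(F_l)\le\min\{1,2\rho+\rho^2\}\le3\rho$.

A level can rise twice in a phase only if one marked call of the phase lies in the past of another. Outside $F_l$, the level of chain $l$ therefore rises by at most $H_l$. With $\pi_l=r_{j_l}/m$ and $Y=\tau\sum_l\pi_lH_l$, we get
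\[
m^+\ge m(1-Y)-\sum_lr_{j_l}\mathbf1_{F_l}.
\]
Since $\lambda M\le(1+\eta)^2/(\tau\eta)$ and $m_0/m_*^2=4M/\eta$, the Lipschitz bound on $\Phi$ gives
\begin{equation}\label{eq:step1}
\E\Phi(m^+)\le\E\Phi(m(1-Y))+\frac{3\rho m_0}{m_*^2}\le\E\Phi(m(1-Y))+\frac{13\eta M}{\tau\kappa}.
\end{equation}

\emph{Step 2: a fixed batch.} We have $Y\le\tau\le1/8$ and $\E Y=\tau q$. Suppose that $m\ge m_*$. Then $\tau\max_l\pi_l\le\eta$. For $w=1$ this is $\tau\le\eta$, and otherwise $\pi_l\le m_0/(wm_*)\le2\eta$. Hence
\[
\E Y^2\le\tau^2\big(q^2+q\max_l\pi_l\big)\le\tau\big(q^2/8+\eta q\big),\qquad
\Phi(m(1-Y))-\Phi(m)\le\frac{Y+\frac87Y^2}m .
\]
If $m<m_*$, the increment of $\Phi$ is at most $Y/m_*$. In both cases,
\[
\E\Phi(m(1-Y))-\Phi(m)\le\frac{(1+\eta)^2}\lambda\Big(q+\frac{q^2}7+\frac87\eta q\Big).
\]
Put $z=\lambda b=-\log(1-q)$. Then $q^2/2\le z-q$. Also $e^{-z}\ge\frac{2-z}{2+z}$, which gives $z-q\ge\frac{z^2}{2+z}$. Therefore
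\[
q+\frac{q^2}7\le z-\frac57(z-q)\le z-\frac57\cdot\frac{z^2}{2+z}.
\]
As $q\le z$ and $\lambda\ge\lambda_*$, the expected increment is at most $(1+\eta)^2\Gamma(b)\le(1+\eta)^2\Gamma(\E B)$. Combine this with \eqref{eq:step1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Sum Lemma~\ref{lem:waste} over the phases. There are at most $M$ calls, and $\Gamma$ is concave and increasing. With Jensen's inequality and \eqref{eq:K},
\begin{align*}
\Phi(\E m_K)\le\E\Phi(m_K)&\le\frac1{m_0}+(1+\eta)^2K\,\Gamma(M/K)+\frac{13}{200}\eta M\\
&\le M\Big[1.1\eta+(1+\eta)^2\Big(1+\frac87\eta\Big)-\frac57\cdot\frac1{4\tau K+1}\Big].
\end{align*}
Since $\eta\le1/100$, we have $(1+\eta)^2(1+\frac87\eta)\le1+3.2\eta$. By \eqref{eq:K}, $4\tau K+1\le0.09/\eta$, so the subtracted term is at least $7.9\eta$. Hence $\Phi(\E m_K)\le(1-2\eta)M$. As $\Phi(m_*)=2M$, this gives
\begin{equation}\label{eq:mass}
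\E m_K\ge\frac{1+2\eta}M .
\end{equation}

Let $P$ project onto the columns whose index is at least the final level of their chain. By \eqref{eq:cg}, $\|Px^\circ\|^2=m_K$. On the event of Lemma~\ref{lem:hide}, $\|P\hat x\|\le\omega\sqrt{d_0}\|\hat x\|$. Using $\|\hat x\|\le\|\hat x-x^\circ\|+\sqrt{m_0}$, we obtain
\[
(1+\omega\sqrt{d_0})\,\|\hat x-x^\circ\|\ge\sqrt{m_K}-\omega\sqrt{d_0m_0}.
\]
So $\|\hat x-x^\star\|^2\ge m_K-\cO(\omega)$ on that event. The bound \eqref{eq:mass} holds for all $\omega$ and $d$, and $m_K\le m_0$ always. Choose $\omega$ small and then $d$ large. The risk averaged over $U$ then exceeds $(1+\eta)/M$, so it does for some fixed $U$.
\end{proof}

\subsection{Proof of the trade-off}

\begin{lemma}[\sc Network lemma]\label{lem:net}
Let $\beta\in[0,1)$ and $\nu\in(0,1)$. There are an integer $\ell\ge1/(10\sqrt{1-\beta})$ and a network satisfying Assumption~\ref{as:w}, with $n=\cO(\nu^{-2}/\sqrt{1-\beta})$, in which every ball of radius $2(\ell-1)$ has at most $\nu n$ nodes.
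\end{lemma}

\begin{proof}
If $1-\beta>1/24$, take $\ell=1$ and exact averaging on $\lceil1/\nu\rceil$ nodes. Otherwise let $\ell=\lfloor(24(1-\beta))^{-1/2}\rfloor$, $h=2\ell-1$ and $q=\lceil2/\nu\rceil$. The nodes are the triples $(a,b,s)\in[q]\times[q]\times[h]$. For each $(a,b)$ they form a path in $s$. In layer $1$, nodes with the same $a$ form a clique. In layer $h$, nodes with the same $b$ form a clique. Changing both $a$ and $b$ takes at least $h+1$ steps. So a ball of radius $h-1$ contains at most a fraction $2/q\le\nu$ of the nodes.

Let $\Lambda_h$ be the path Laplacian and $\Pi_q=I-\frac1q\mathbf1\mathbf1^\top$. Put
\[
\Lambda=I\otimes I\otimes\Lambda_h+I\otimes\Pi_q\otimes e_1e_1^\top+\Pi_q\otimes I\otimes e_he_h^\top,\qquad W=I-\Lambda/6 .
\]
Then $W$ is symmetric, doubly stochastic and positive semidefinite. After diagonalizing $\Pi_q$, the matrix $\Lambda$ splits into quadratic forms
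\[
Q(v)=\sum_s(v_{s+1}-v_s)^2+\iota_1v_1^2+\iota_2v_h^2,\qquad v\in\R^h,\quad\iota_1,\iota_2\in\{0,1\}.
\]
If $\iota_1$ or $\iota_2$ is $1$, Cauchy--Schwarz gives $\|v\|^2\le h^2Q(v)$. Both vanish in exactly one block. There, for $v\perp\mathbf1$, we have $\|v\|^2\le\sum_s(v_s-v_1)^2\le h^2Q(v)$. The spectral gap is thus at least $1/(6h^2)\ge1/(24\ell^2)\ge1-\beta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For the upper bound, use schedule (A) if $\eta\ge1/\kappa$ and schedule (B) otherwise. In both cases $K\le40\kappa\cL_0\le N_0/\kappa$, so the sample budget is respected.

For the lower bound, take the network of Lemma~\ref{lem:net} with $\nu=\kappa^{-8}$. Apply Theorem~\ref{thm:lower} with $\eta'=\max\{\eta+1/\kappa,256/\kappa\}$ and $N=\lfloor(1+\eta')N_0\rfloor$. The instance has $\|x^\star\|^2\le4\epsilon/\eta'\le\Delta_x$. Its risk exceeds $\epsilon$ unless $T>\ell\sqrt{\kappa/\eta'}/200=\Omega(\mathcal T)$. For i.i.d.\ oracles, use $\eta'=\max\{\eta+1/\kappa,(4/\kappa)^{1/3}\}$ instead.
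\end{proof}

\begin{thebibliography}{99}\small
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Math. Program.}, 2023.
\bibitem{bubeck} S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, A. Sidford. Complexity of highly parallel non-smooth convex optimization. \emph{NeurIPS}, 2019.
\bibitem{dgn} O. Devolder, F. Glineur, Y. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 2014.
\bibitem{drori} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{J. Complexity}, 2022.
\bibitem{fallah} A. Fallah, M. G\"urb\"uzbalaban, A. Ozdaglar, U. \c{S}im\c{s}ekli, L. Zhu. Robust distributed accelerated stochastic gradient methods for multi-agent networks. \emph{JMLR}, 2022.
\bibitem{fs} M. Friedlander, M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. \emph{SIAM J. Sci. Comput.}, 2012.
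\bibitem{frostig} R. Frostig, R. Ge, S. Kakade, A. Sidford. Competing with the empirical risk minimizer in a single pass. \emph{COLT}, 2015.
\bibitem{ghadimilan} S. Ghadimi, G. Lan. Optimal stochastic approximation algorithms for strongly convex stochastic composite optimization, I and II. \emph{SIAM J. Optim.}, 2012 and 2013.
\bibitem{jakovetic} D. Jakoveti\'c, J. Xavier, J. Moura. Fast distributed gradient methods. \emph{IEEE Trans. Automat. Control}, 2014.
\bibitem{kluger} N. Kluger, A. Attia, T. Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.
\bibitem{kovalev} D. Kovalev, A. Salim, P. Richt\'arik. Optimal and practical algorithms for smooth and strongly convex decentralized optimization. \emph{NeurIPS}, 2020.
\bibitem{rootsgd} C. J. Li, W. Mou, M. Wainwright, M. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. \emph{COLT}, 2022.
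\bibitem{lian} X. Lian, C. Zhang, H. Zhang, C.-J. Hsieh, W. Zhang, J. Liu. Can decentralized algorithms outperform centralized algorithms? \emph{NeurIPS}, 2017.
\bibitem{mrj} H. Mohammadi, M. Razaviyayn, M. Jovanovi\'c. Robustness of accelerated first-order algorithms for strongly convex optimization problems. \emph{IEEE Trans. Automat. Control}, 2021.
\bibitem{pinsker} M. Pinsker. Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.}, 1980.
\bibitem{pj} B. Polyak, A. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 1992.
\bibitem{pu} S. Pu, A. Olshevsky, I. Paschalidis. A sharp estimate on the transient time of distributed stochastic gradient descent. \emph{IEEE Trans. Automat. Control}, 2022.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, L. Massouli\'e. Optimal algorithms for smooth and strongly convex distributed optimization in networks. \emph{ICML}, 2017.
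\bibitem{sunyuan} M. Sun, K. Yuan. Accelerated decentralized stochastic gradient descent for strongly convex optimization. arXiv:2606.07496, 2026.
\bibitem{item} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Math. Program.}, 2023.
\bibitem{tyurin} A. Tyurin, P. Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. arXiv:2405.16218, 2024.
\bibitem{versini} L. Versini, P. Mangold, A. Dieuleveut. Tight analysis of decentralized SGD: A Markov chain perspective. arXiv:2601.07021, 2026.
\bibitem{wbss} B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem{ws} B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yuanhet} K. Yuan, S. Alghunaim, X. Huang. Removing data heterogeneity influence enhances network topology dependence of decentralized SGD. \emph{JMLR}, 2023.
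\end{thebibliography}
\end{document}
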